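\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Sharp Computational Threshold for\\ Deep Repulsive Langevin Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how much repulsion an ensemble can have before its target becomes intractable. Deep repulsive Langevin ensembles minimise a strictly convex objective over probability measures on $\R^J$, with repulsion strength $\lambda_1$ and temperature $\lambda_2$. We show that this objective can be exponentially hard to minimise even when the potential is smooth and strongly convex. For curvature between $\alpha$ and $\beta$ and a squared exponential kernel with lengthscale $\sigma$, the boundary is
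\[
\lambda_1=\alpha\sigma^2\exp\Big(\frac{J\lambda_2}{(\beta-\alpha)\sigma^2}\Big),
\]
where $J\to\infty$ with $J\lambda_2$ fixed. Above it, every algorithm needs $e^{\Omega(J)}$ queries to the potential, and the exact Wasserstein gradient flow can stall for time $e^{\Omega(J)}$. Below it, the unmodified ensemble reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ particles and $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps, independently of $J$. This region extends far beyond that covered by displacement convexity. We obtain the corresponding boundary for every sufficiently smooth scale mixture of Gaussian kernels.
\end{abstract}

\section{Introduction}

Ensembles quantify uncertainty through the disagreement of their members, so it is natural to make the members repel each other. \citet{wild} gave this idea a variational foundation. They lift a loss to the space of probability measures and regularise it with the Kullback--Leibler divergence (KL) and the maximum mean discrepancy (MMD). The Wasserstein gradient flow (WGF) of the resulting convex objective leads to the \textbf{deep repulsive Langevin ensemble (DRLE)}. Their Theorem 2 states that DRLE samples from the global minimiser as the ensemble size and the time horizon tend to infinity.

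That theorem gives no rate. Its authors ask how the error depends on the ensemble size, the time horizon and the discretisation, and they point to strong convexity of the potential as the setting in which a rate could be derived. This setting looks harmless. Without repulsion the target is strongly log-concave, and adding repulsion keeps the objective convex.

Our contribution is to find the exact range of parameters in which this asymptotic guarantee can be made efficient. The range is described by one explicit number $\rho$, which combines the repulsion, the temperature, the kernel and the curvature. If $\rho>1$, the regulariser turns an easy problem into one that no algorithm can solve with subexponentially many queries. If $\rho<1$, DRLE satisfies a non-asymptotic bound whose constants do not depend on the dimension. The second statement shows that the lower bound is sharp, and it takes most of the work. It rests on an uncertainty principle for pairs of particles: noise keeps them so far apart that they feel only a fraction of the kernel's negative curvature.

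Section \ref{sec:setting} sets up the problem and reviews the known rates. Section \ref{sec:threshold} states the results, and Section \ref{sec:examples} evaluates the threshold for common kernels. All proofs are in the appendices.

\section{Repulsive regularisation in high dimensions}\label{sec:setting}

Given a loss $\ell$, a kernel $\kappa$ and a prior $P$ with density $p$, DRLE targets the minimiser of $\int\ell\,dQ+\frac{\lambda_1}{2}\MMD(Q,P)^2+\lambda_2\KL(Q,P)$. Up to a constant, this is the free energy
\begin{equation}\label{eq:L}
L(Q)=\int V\,dQ+\frac{\lambda_1}{2}\kappa(Q,Q)+\lambda_2\int q\log q,
\qquad V=\ell-\lambda_1\int\kappa(\cdot,y)\,dP(y)-\lambda_2\log p .
\end{equation}
Here $\kappa(Q,Q')=\iint\kappa\,dQ\,dQ'$, and $L(Q)=\infty$ unless $Q$ has a density $q$ and a finite second moment. The algorithm draws $N$ particles independently from $Q_0$ and iterates
\begin{equation}\label{eq:drle}
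\theta_{i,k+1}=\theta_{i,k}-\eta\Big(\nabla V(\theta_{i,k})+\frac{\lambda_1}{N}\sum_{j=1}^N\nabla_1\kappa(\theta_{i,k},\theta_{j,k})\Big)+\sqrt{2\eta\lambda_2}\,Z_{i,k},
\end{equation}
where the $Z_{i,k}$ are independent standard Gaussian vectors.

\subsection{The objective and the cost of minimising it}

\textbf{Kernels:} We take
\[
\kappa(x,y)=\varphi\big(\tfrac12|x-y|^2\big),\qquad \varphi(s)=\E e^{-\xi s},\qquad \psi:=-\varphi',
\]
where $\xi>0$ is a random variable with $\E\xi^2<\infty$. This covers the squared exponential, inverse multiquadric and rational quadratic kernels. The function $\psi$ is positive, decreasing and convex. Moreover, $s\psi(s)\le1$, and $\psi(s)$, $\varphi''(s)$ and $s\varphi''(s)$ are bounded.

\textbf{Potentials:} Fix $0<\alpha<\beta\le\Lambda$. Let $\cV_J$ be the set of $V\in C^2(\R^J)$ with $V(0)=0$, $\nabla V(0)=0$ and
\[
\alpha I\preceq\nabla^2V\preceq\Lambda I,\qquad \Delta V\le\beta J .
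\]
For $\Lambda=\beta$ this is the usual class of smooth, strongly convex potentials with known minimiser. In general, $\beta$ bounds only the average curvature. The threshold will not depend on $\Lambda$.

\textbf{Scaling:} We fix $\lambda_1>0$ and $\varphi$, and set $\lambda_2=\tau/J$ for a fixed $\tau>0$. Stretching space by $\sqrt J$ gives an equivalent problem with fixed temperature $\tau$, repulsion $J\lambda_1$ and a lengthscale of order $\sqrt J$. The median heuristic selects a lengthscale of this order under a standard Gaussian prior. Throughout, $c$, $C$ and $J_0$ are positive constants that depend only on $(\alpha,\beta,\Lambda,\lambda_1,\tau,\varphi)$ and may change from line to line.

\textbf{Accuracy:} The objective has a unique minimiser $Q^*$, whose density is proportional to $\exp\{-(V+\lambda_1\int\kappa(\cdot,y)\,dQ^*(y))/\lambda_2\}$ \citep{hu,chizat}. Substituting this into \eqref{eq:L} gives the optimality gap
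\begin{equation}\label{eq:gap}
\cG(Q):=L(Q)-L(Q^*)=\lambda_2\KL(Q,Q^*)+\frac{\lambda_1}{2}\MMD(Q,Q^*)^2 .
\end{equation}

\textbf{Cost:} An algorithm knows everything except $V$. It may be randomised, and it may query $(V(x),\nabla V(x))$ at adaptively chosen points, with unlimited computation in between. Since the prior is known, this is equivalent to querying the loss. It then outputs a point, whose law we call $\widehat Q$. Let $\Comp_J(\varepsilon)$ be the smallest query budget with which some algorithm achieves $\cG(\widehat Q)\le\varepsilon$ for all $V\in\cV_J$. Running \eqref{eq:drle} for $K$ steps costs $NK$ queries.

\subsection{Convergence rates from two kinds of convexity}

\textbf{Displacement convexity:} If $\lambda_1\psi(0)<\alpha$, then $L$ is strongly convex along Wasserstein geodesics, and the WGF converges at a dimension-free rate \citep{cmv}. \citet{kook} give sampling guarantees under weak interaction conditions of this type. The condition takes no account of the temperature.

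\textbf{Linear convexity:} For every $\lambda_1$, $L$ is convex along mixtures. This gives exponential convergence under a uniform log-Sobolev inequality \citep{chizat,nws}. The result extends to finite ensembles \citep{crw,cnz,swang}, and Theorem 1 of \citet{nitanda} is the closest predecessor of our Theorem \ref{thm:upper}. The log-Sobolev constant in these results is estimated by perturbation arguments. For \eqref{eq:L}, they yield a rate of order $e^{-\lambda_1/\lambda_2}=e^{-\Theta(J)}$. More recent work relates finite-particle log-Sobolev inequalities to Polyak--\L ojasiewicz inequalities for the free energy \citep{bbd,monmarche}, or sharpens the rate near the minimiser \citep{wangchizat}. To our knowledge, it was not known when the exponential dependence on $J$ is necessary for \eqref{eq:L}.

\textbf{Lower bounds:} Exponential query lower bounds are known for non-convex optimisation \citep{ny} and for non-log-concave sampling \citep[see e.g.][]{hezhang}. In those problems the unknown function is non-convex, whereas ours is strongly convex. A closer analogue is the hardness of approximating the radii of a convex body \citep{brieden}. We borrow from this literature the device of hiding a perturbation in a spherical cap.

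\section{A computational phase transition}\label{sec:threshold}

Define the \textbf{effective repulsion}
\[
\rho:=\frac{\lambda_1}{\alpha}\,\psi\Big(\frac{\tau}{\beta-\alpha}\Big).
\]

\begin{theorem}\label{thm:main}
If $\rho\le1$, then $\sup_J\Comp_J(\varepsilon)<\infty$ for every $\varepsilon>0$. If $\rho>1$, then $\Comp_J(\varepsilon)=e^{\Theta(J)}$ as $J\to\infty$ for every sufficiently small fixed $\varepsilon>0$.
\end{theorem}

The proof is completed in Appendix \ref{ap:main}. To see where $\rho$ comes from, consider a particle surrounded by a measure $\mu$ of mass at most one. We define the potential that it feels and its \textbf{crowding} by
\[
U_\mu(x):=V(x)+\lambda_1\int\kappa(x,y)\,d\mu(y),\qquad
m_\mu(x):=\lambda_1\int\psi\big(\tfrac12|x-y|^2\big)\,d\mu(y).
\]
Differentiating twice gives
\begin{equation}\label{eq:hess}
\nabla^2U_\mu(x)=\nabla^2V(x)-m_\mu(x)I+\lambda_1\int\varphi''\big(\tfrac12|x-y|^2\big)(x-y)(x-y)^\top d\mu(y).
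\end{equation}
The last term is positive semidefinite and has bounded trace, so it is negligible in most directions.

Heuristically, the softest direction becomes unstable when the crowding reaches $\alpha$. At that point a typical direction has curvature at most $\beta-\alpha$. The noise then keeps two particles at $\frac12|x-y|^2\ge\tau/(\beta-\alpha)$, which limits the crowding to $\rho\alpha$. An instability is therefore self-consistent only if $\rho\ge1$.

\subsection{Strong repulsion: No efficient algorithm}

\begin{theorem}\label{thm:lower}
Let $\rho>1$ and $J\ge J_0$. There are smooth potentials $V_u\in\cV_J$, indexed by unit vectors $u$ and satisfying $\alpha I\preceq\nabla^2V_u\preceq\beta I$, with the following properties.
\begin{enumerate}
\item[(a)] For every algorithm that makes at most $e^{cJ}$ queries, there is a $u$ for which $\cG(\widehat Q)\ge c$ and $\TV(\widehat Q,Q^*)\ge c$. This holds even if a query returns all derivatives of $V_u$.
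\item[(b)] There is a rotation-invariant $Q_0$ with a positive density such that, for every $u$, the WGF started at $Q_0$ satisfies $\cG(Q_t)\ge c$ for all $t\le e^{cJ}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:lower}. Each $V_u$ is a quadratic that has been softened along $u$, inside two caps that are exponentially hard to find. Since $V_u$ remains strongly convex, a single particle has no incentive to enter them. A crowded ensemble, however, lowers its free energy by a constant if it splits in two and sends one half into each cap.

Thus neither a better discretisation nor a different sampler can make Theorem 2 of \citet{wild} efficient when $\rho>1$. By part (b), infinitely many particles do not help either. Under a wide Gaussian prior, the underlying losses are themselves smooth and strongly convex (Remark \ref{rem:loss}).

\subsection{Moderate repulsion: Dimension-free convergence of DRLE}

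\begin{theorem}\label{thm:upper}
Let $\rho<1$. For all $J\ge1$, $V\in\cV_J$, $N\ge2$, $K\ge0$ and $0<\eta\le c$, the law $\widehat Q$ of any particle $\theta_{i,K}$ in \eqref{eq:drle} satisfies
\[
\cG(\widehat Q)\le e^{-c\eta K}\,\cG(Q_0)+C\Big(\eta+\frac1N\Big).
\]
For $Q_0=\mathcal N(0,\frac{\lambda_2}{\Lambda}I)$ we have $\cG(Q_0)\le\frac{\lambda_1}{2}+\frac\tau2\log\frac\Lambda\alpha$.
\end{theorem}

Hence $O(\varepsilon^{-2}\log(1/\varepsilon))$ queries suffice in every dimension. By \eqref{eq:gap} and Pinsker's inequality, $O(J^2\delta^{-4}\log(J/\delta))$ queries give total variation error $\delta$. In total variation, the threshold therefore separates polynomial from exponential cost.

The proof is in Appendices \ref{ap:lsi} and \ref{ap:conv}. The difficulty is that the heuristic above describes a single cloud at equilibrium, while an actual ensemble may be far from equilibrium and may contain small, dense clusters. We show that crowded clusters always have a large Wasserstein gradient, and that $U_\mu$ agrees with a strongly convex function away from them.

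The same transition is visible in the geometry of $L$. Let $\mathrm{PL}_J$ be the largest constant such that the Polyak--\L ojasiewicz inequality
\[
\mathrm{PL}_J\cdot\cG(Q)\le\int|\nabla U_Q+\lambda_2\nabla\log q|^2\,dQ
\]
holds for all $V\in\cV_J$ and all $Q$ with $L(Q)<\infty$. The right side is the squared norm of the Wasserstein gradient.

\begin{corollary}\label{cor:pl}
If $\rho<1$, then $\inf_J\mathrm{PL}_J>0$. If $\rho>1$, then $\mathrm{PL}_J=e^{-\Theta(J)}$.
\end{corollary}

\section{Examples}\label{sec:examples}

\textbf{Squared exponential kernel:} \citet{wild} use $\kappa(x,y)=\exp(-|x-y|^2/(2\sigma^2))$. Here $\rho\le1$ reads
\[
\lambda_1\le\alpha\sigma^2\exp\Big(\frac{\tau}{(\beta-\alpha)\sigma^2}\Big).
\]
For $\alpha=\sigma=1$, $\beta=2$ and $\tau=5$, displacement convexity covers $\lambda_1<1$. The true boundary is $e^5\approx148$.

\textbf{Inverse multiquadric kernel:} For $\kappa(x,y)=(1+|x-y|^2/\sigma^2)^{-1/2}$, the condition is
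\[
\lambda_1\le\alpha\sigma^2\Big(1+\frac{2\tau}{(\beta-\alpha)\sigma^2}\Big)^{3/2}.
\]
The two kernels have the same curvature at the origin, so the displacement convexity condition does not distinguish them. With the parameters above, this one tolerates only $11^{3/2}\approx36$.

\textbf{A critical condition number:} Take the squared exponential kernel, $\Lambda=\beta$ and any $\lambda_1>\alpha\sigma^2$. The complexity jumps from bounded to exponential when the condition number $\beta/\alpha$ passes
\[
1+\frac{\tau}{\alpha\sigma^2\log(\lambda_1/(\alpha\sigma^2))}.
\]
At low temperature, potentials with condition number arbitrarily close to one are already hard.

\section{Conclusion}

Convexity in the space of probability measures does not by itself make an objective tractable, even for a strongly convex loss. For DRLE, the exact condition is $\rho\le1$. When $\rho<1$, the original algorithm is already efficient, and when $\rho>1$, no algorithm is. These are worst-case statements, and particular potentials may be easy above the threshold. We have not tracked how the constants deteriorate as $\rho\to1$. At $\rho=1$, we have not determined the dependence on $\varepsilon$ or the complexity in total variation.

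\appendix

\section{Lower bounds under strong repulsion}\label{ap:lower}

In this section $\rho>1$. By continuity, we can fix $\alpha<\alpha'<a<\beta'<\beta$ with
\begin{equation}\label{eq:super}
\lambda_1\psi\Big(\frac{\tau}{\beta'-a}\Big)>a .
\end{equation}
Let $V_0(x)=\beta'|x|^2/2$, let $L_0$ be its free energy, and let $Q^\circ$ be the minimiser of $L_0$. By uniqueness, $Q^\circ$ is invariant under orthogonal maps. Let $X,X'\sim Q^\circ$ be independent and put $S=\frac12|X-X'|^2$, so that $\E S=\E|X|^2$. We first show that $Q^\circ$ is crowded.

\begin{lemma}\label{lem:virial}
We have $\E|X|^2\le M:=(\tau+\lambda_1)/\beta'$ and $\lambda_1\E\psi(S)>a$.
\end{lemma}

\begin{proof}
The density of $Q^\circ$ is proportional to $e^{-U_{Q^\circ}/\lambda_2}$ and has Gaussian tails. Integration by parts gives $\E[X\cdot\nabla U_{Q^\circ}(X)]=J\lambda_2=\tau$. After symmetrising in $X$ and $X'$, this reads
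\[
\beta'\,\E S-\lambda_1\E[S\psi(S)]=\tau .
\]
The first claim follows from $s\psi(s)\le1$. Since $\psi$ is decreasing, $\E[S\psi(S)]\le\E S\,\E\psi(S)$. So if $\lambda_1\E\psi(S)\le a$, then $\E S\le\tau/(\beta'-a)$. Jensen's inequality and \eqref{eq:super} would then give $\lambda_1\E\psi(S)\ge\lambda_1\psi(\E S)>a$, a contradiction.
\end{proof}

\textbf{Construction:} Take $0<2\delta<h$ and $R>h+\sqrt M$. Let $g$ be a smooth even function on $\R$ such that $0\le g''\le1$ and
\[
g=0\text{ on }[0,\delta],\qquad g''=1\text{ on }[2\delta,h],\qquad g''=0\text{ on }[2h,\infty).
\]
Then $g\ge0$, $|g'|\le2h$ and $g(h)\ge(h-2\delta)^2/2$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a unit vector $u$, define
\[
W_u(x)=(\beta'-\alpha')\,g(u\cdot x)\,\zeta(|x|/R),\qquad V_u=V_0-W_u .
\]
We have $0\le W_u\le\overline W:=4\beta hR$, and $W_u$ vanishes outside the closed set
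\[
A_u=\{x:\ |x|\le2R,\ |u\cdot x|\ge\delta\}.
\]
By the product rule, $\nabla^2W_u$ differs from $(\beta'-\alpha')g''(u\cdot x)\zeta(|x|/R)\,uu^\top$ by at most $Ch/R$ in operator norm. For small $h/R$, therefore,
\begin{equation}\label{eq:slack}
\tfrac12(\alpha+\alpha')I\preceq\nabla^2V_u\preceq\tfrac12(\beta+\beta')I ,
\end{equation}
and $V_u\in\cV_J$. Write $L_u$, $\cG_u$ and $Q_u^*$ for its free energy, gap and minimiser.

\begin{lemma}\label{lem:split}
There are $h,\delta,R$ and $c_0>0$, independent of $J$, such that \eqref{eq:slack} holds and, for all $J\ge J_0$, all $u$ and all $Q$,
\begin{equation}\label{eq:split}
\cG_u(Q)\ge2c_0-\int W_u\,dQ .
\end{equation}
\end{lemma}

\begin{proof}
Let $Z,Z'$ be independent uniform signs, and set $Y=X+hZu$ and $Y'=X'+hZ'u$. We compare $L_u(\operatorname{Law}Y)$ with $L_0(Q^\circ)$ term by term, using $\E(u\cdot X)^2\le M/J$.

The law of $Y$ is an average of two translates of $Q^\circ$, so $\int q\log q$ does not increase. The term $\int V_0\,dQ$ increases by $\beta'h^2/2$.

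If $Z=Z'$, then $\frac12|Y-Y'|^2=S$. Otherwise it equals $S+2h^2\pm2h\,u\cdot(X-X')$. The function $\varphi$ is Lipschitz, and $\varphi(S+2h^2)-\varphi(S)\le-2h^2\psi(S)+2\varphi''(0)h^4$. By Lemma \ref{lem:virial}, the change in the interaction term is at most
\[
-\tfrac12ah^2+\tfrac12\lambda_1\varphi''(0)h^4+O(J^{-1/2}).
\]

Finally, $g(u\cdot Y)\ge g(h)-2h|u\cdot X|$, and $|Y|\le R$ with probability at least $1-M/(R-h)^2$. This bounds $\E W_u(Y)$ from below. Altogether, $L_u(\operatorname{Law}Y)-L_0(Q^\circ)$ is at most
\[
\frac{h^2}{2}\Big[\beta'-a+\lambda_1\varphi''(0)h^2-(\beta'-\alpha')\Big(1-\frac{2\delta}{h}\Big)^2\Big(1-\frac{M}{(R-h)^2}\Big)\Big]+O(J^{-1/2}).
\]
The bracket tends to $\alpha'-a<0$ as $h\to0$, $\delta/h\to0$ and $R\to\infty$. Fix values for which it is negative and \eqref{eq:slack} holds. Then $L_u(Q_u^*)\le L_0(Q^\circ)-2c_0$ for some $c_0>0$ and all large $J$. On the other hand, every $Q$ satisfies $L_u(Q)=L_0(Q)-\int W_u\,dQ\ge L_0(Q^\circ)-\int W_u\,dQ$.
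\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Draw $u$ uniformly from the sphere. For a unit vector $e$, the event $u\cdot e\ge t$ has probability at most $e^{-Jt^2/2}$ \citep[Lemma 2.2]{ball}. Hence every fixed $x\in\R^J$ lies in $A_u$ with probability at most
\begin{equation}\label{eq:cap}
p_J:=2\exp\big(-J\delta^2/(8R^2)\big).
\end{equation}
Run the algorithm on $V_0$. Its $n$ queries and its output are independent of $u$, so all of them avoid $A_u$ with probability at least $1-(n+1)p_J$. On this event, the run on $V_u$ with the same random seed is identical, because $V_u=V_0$ in a neighbourhood of every query. So for some $u$, the output on $V_u$ satisfies $\int W_u\,d\widehat Q\le\overline W(n+1)p_J$. This is at most $c_0$ if $n\le e^{cJ}$, with $c$ small and $J$ large.

Now \eqref{eq:split} gives $\cG_u(\widehat Q)\ge c_0$. Applied to $Q_u^*$, it gives $\int W_u\,dQ_u^*\ge2c_0$. Therefore $\TV(\widehat Q,Q_u^*)\ge c_0/\overline W$.
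\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Take $Q_0=Q^\circ$. The WGF $Q_t$ of $L_u$ is the law of the McKean--Vlasov diffusion $dX_t=-\nabla U_{Q_t}(X_t)\,dt+\sqrt{2\lambda_2}\,dB_t$ with potential $V_u$. Let $X^\circ_t$ be the corresponding diffusion for $V_0$, which is stationary with law $Q^\circ$. Let $y(t)$ and $y^\circ(t)$ be the probabilities that $X$ and $X^\circ$ have visited $A_u$ by time $t$.

We first bound $y^\circ$. Let $A'=\{|x|\le4R,\ |u\cdot x|\ge\delta/2\}$. Rotation invariance and the cap bound give $Q^\circ(A')\le2e^{-4c_1J}$ for some $c_1>0$. Take a smooth $f_1:\R\to[0,1]$ that vanishes on $[-\delta/2,\delta/2]$ and equals $1$ outside $(-\delta,\delta)$. Then $f(x)=f_1(u\cdot x)\zeta(|x|/(2R))$ equals $1$ on $A_u$ and vanishes outside $A'$. The generator of $X^\circ$ applied to $f$ is bounded in absolute value by $C\mathbf 1_{A'}$, since $\lambda_2|\Delta f|\le\tau\|\nabla^2f\|_{\mathrm{op}}$. Dynkin's formula, stopped on hitting $A_u$, and stationarity give
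\[
y^\circ(t)\le C(1+t)e^{-4c_1J}.
\]

Next we compare the two diffusions. The free energy decreases along its WGF, so $L_u(Q_t)\le L_u(Q^\circ)\le L_0(Q^\circ)$. By \eqref{eq:gap} for $V_0$,
\[
\tfrac{\lambda_1}{2}\MMD(Q_t,Q^\circ)^2\le L_0(Q_t)-L_0(Q^\circ)\le\int W_u\,dQ_t\le\overline W\,y(t).
\]
Outside $A_u$, the two drifts differ by $\lambda_1\nabla\int\kappa(\cdot,z)\,d(Q_t-Q^\circ)(z)$. By the reproducing property, this vector has norm at most $\lambda_1\sqrt{\psi(0)}\,\MMD(Q_t,Q^\circ)\le C\sqrt{y(t)}$. Stop both processes at time $t$ or on hitting $A_u$, whichever comes first. Since $y$ is nondecreasing, Girsanov's theorem shows that their likelihood ratio has second moment at most $\exp(CJt\,y(t))$. The Cauchy--Schwarz inequality now gives
\[
y(t)^2\le y^\circ(t)\exp\big(CJt\,y(t)\big).
\]

Put $T=e^{c_1J}$. For $t\le T$ and large $J$, the bound $y(t)\le1/(JT)$ thus implies $y(t)\le Ce^{-3c_1J/2}\le1/(2JT)$. The latter bound holds at $t=0$. Moreover, $y$ is continuous, because a first visit at time $t>0$ requires $X_t\in\partial A_u$, which is a null event. Hence $y(T)\le1/(2JT)$, and \eqref{eq:split} gives $\cG_u(Q_t)\ge c_0$ for $t\le T$.
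\end{proof}

\begin{remark}\label{rem:loss}
Let $P=\mathcal N(0,\frac{s_P}{J}I)$, and let $\ell_u$ be the loss that corresponds to $V_u$ in \eqref{eq:L}. Then $\nabla^2(\ell_u-V_u)=\lambda_1\int\nabla_1^2\kappa(\cdot,y)\,dP(y)-\frac{\tau}{s_P}I$. With $s=\frac12|x-y|^2$, the integrand has norm at most $\psi(s)+2s\varphi''(s)$, which is bounded and vanishes as $s\to\infty$. As $s_P\to\infty$, the $P$-mass of a ball of fixed radius tends to zero, uniformly in its centre and in $J$. By \eqref{eq:slack}, a large constant $s_P$ therefore gives $\alpha I\preceq\nabla^2\ell_u\preceq\beta I$.
\end{remark}

\section{Crowding and the log-Sobolev inequality}\label{ap:lsi}

\textbf{Basic estimates:} Let $V\in\cV_J$, and let $\mu$ be a nonnegative measure of mass at most one. The bounds on $\varphi$ and \eqref{eq:hess} give
\begin{gather}
0\le U_\mu-V\le\lambda_1,\qquad |\nabla U_\mu-\nabla V|+\|\nabla^2U_\mu\|_{\mathrm{op}}+m_\mu+|\nabla m_\mu|\le C,\label{eq:basic}\\
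\Delta U_\mu\le J(\beta-m_\mu)+C.\label{eq:lap}
\end{gather}
By convexity, $\varphi(s')\ge\varphi(s)-\psi(s)(s'-s)$. Take $s=\frac12|x-z|^2$ and $s'=\frac12|y-z|^2$, and integrate in $z$ against $\mu$. This shows that, for all $x$ and $y$,
\begin{equation}\label{eq:tangent}
U_\mu(y)\ge U_\mu(x)+\nabla U_\mu(x)\cdot(y-x)+\tfrac12\big(\alpha-m_\mu(x)\big)|y-x|^2 .
\end{equation}
Only the crowding at the base point $x$ enters this inequality.

The kernel $\psi(\frac12|x-y|^2)$ is a mixture of Gaussian kernels. Hence $\langle\mu,\mu'\rangle:=\int m_\mu\,d\mu'$ is a positive semidefinite symmetric form. We call $\|\mu\|^2:=\langle\mu,\mu\rangle$ the \textbf{mean crowding} of $\mu$.

Let $\Pi_\mu$ be the probability measure with density proportional to $e^{-U_\mu/\lambda_2}$. For a probability measure $Q=f^2\Pi_\mu$ with $f\ge0$, put
\[
I_\mu(Q):=\int|\nabla U_\mu+\lambda_2\nabla\log q|^2\,dQ=4\lambda_2^2\int|\nabla f|^2\,d\Pi_\mu ,
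\]
with $I_\mu(Q)=\infty$ unless $f\in H^1(\Pi_\mu)$. For a law $\Gamma$ on $\R^{2J}$, define $I_\mu(\Gamma)$ in the same way relative to $\Pi_\mu\otimes\Pi_\mu$. Then $I_\mu(Q\otimes Q)=2I_\mu(Q)$.

\textbf{Standard tools:} We use three results from Chapter 5 of \citet{bgl}. For the first one without smoothness, see \citet{bl}.
\begin{itemize}
\item \emph{Bakry--\'Emery.} If $U:\R^J\to\R$ is $\gamma$-strongly convex and $\Pi\propto e^{-U/\lambda_2}$, then $\lambda_2\KL(Q,\Pi)\le\frac1{2\gamma}\int|\nabla U+\lambda_2\nabla\log q|^2\,dQ$.
\item \emph{Holley--Stroock.} Adding a function with values in $[0,\lambda_1]$ to $U$ multiplies the constant in this inequality by at most $e^{\lambda_1/\lambda_2}$.
\item \emph{Rothaus.} Write $\Ent(f^2)=\int f^2\log(f^2/\int f^2d\Pi)\,d\Pi$. Then $\Ent(f^2)\le\Ent((f-\int f\,d\Pi)^2)+2\Var(f)$.
\end{itemize}
The first two give, for every value of $\rho$,
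\begin{equation}\label{eq:hs}
\lambda_2\KL(Q,\Pi_\mu)\le\frac{e^{\lambda_1J/\tau}}{2\alpha}\,I_\mu(Q).
\end{equation}

\textbf{Crowding levels:} For the rest of this section and in Appendix \ref{ap:conv}, assume $\rho<1$. Set
\[
a_j=\alpha-(5-j)\gamma\quad(j=0,\dots,4),\qquad b=\beta-a_0,\qquad s_0=\tau/b .
\]
We fix $\gamma>0$ so small that
\begin{equation}\label{eq:sub}
\lambda_1\psi(s_0)<a_0 .
\end{equation}
Let $\chi_j(t)=\min\{1,(t-a_j)_+/\gamma\}$, which rises from $0$ at $a_j$ to $1$ at $a_{j+1}$.

The next lemma says that two crowded particles near equilibrium are far apart. It is a localised two-particle form of the Cram\'er--Rao inequality.

\begin{lemma}\label{lem:pair}
Define
\[
\Phi_\mu(x,x')=\chi_0(m_\mu(x))\,\chi_0(m_\mu(x'))\,\big(\lambda_1\psi(\tfrac12|x-x'|^2)-a_0\big).
\]
For every $\mu$ and every law $\Gamma$ on $\R^{2J}$,
\[
\int\Phi_\mu\,d\Gamma\le C\Big(\sqrt{I_\mu(\Gamma)}+\frac1J\Big).
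\]
\end{lemma}

\begin{proof}
Assume $I_\mu(\Gamma)<\infty$, and write $\E$ for integration against $\Gamma$. Consider the following functions of $(x,x')$:
\begin{gather*}
D=x-x',\qquad S=\tfrac12|D|^2,\qquad G=\nabla U_\mu(x)-\nabla U_\mu(x'),\\
w=\chi_0(m_\mu(x))\,\chi_0(m_\mu(x'))\,(s_0-S)_+,\qquad F=w\,(2bD-G).
\end{gather*}
By \eqref{eq:basic}, $|D|$ and $|G|$ are at most $C$ on $\{S\le s_0\}$. So $w$ and $F$ are bounded and Lipschitz, and $G\cdot F$ is bounded, all with constants independent of $J$.

Let $v=(\nabla U_\mu(x),\nabla U_\mu(x'))+\lambda_2\nabla\log\Gamma$, so that $\E|v|^2=I_\mu(\Gamma)$. The field $(F,-F)\Gamma$ and its divergence are integrable, so the divergence integrates to zero. This gives
\begin{equation}\label{eq:ibp}
\lambda_2\E[\operatorname{div}_xF-\operatorname{div}_{x'}F]=\E[G\cdot F]-\E[v\cdot(F,-F)]\le\E[G\cdot F]+C\sqrt{I_\mu(\Gamma)} .
\end{equation}
Completing the square,
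\[
G\cdot F=w\,(2b\,G\cdot D-|G|^2)\le w\,b^2|D|^2=2b^2wS.
\]
Where $w>0$, both points have crowding above $a_0$, so \eqref{eq:lap} bounds both Laplacians by $bJ+C$. Hence, almost everywhere,
\begin{align*}
\operatorname{div}_xF-\operatorname{div}_{x'}F
&=w\big(4bJ-\Delta U_\mu(x)-\Delta U_\mu(x')\big)+(\nabla_xw-\nabla_{x'}w)\cdot(2bD-G)\\
&\ge2bJw-C .
\end{align*}
Since $\lambda_2J=\tau=bs_0$, inequality \eqref{eq:ibp} becomes
\[
2b^2\,\E[w\,(s_0-S)]\le C\Big(\sqrt{I_\mu(\Gamma)}+\frac1J\Big).
\]
By \eqref{eq:sub}, the bounded function $\lambda_1\psi-a_0$ is negative on $[s_1,\infty)$ for some $s_1<s_0$. Thus $\lambda_1\psi(s)-a_0\le C(s_0-s)_+^2$ for all $s\ge0$, and so $\Phi_\mu\le Cw\,(s_0-S)$.
\end{proof}

We can now remove the exponential factor from \eqref{eq:hs} whenever the mean crowding is moderate. No pointwise bound on the crowding is needed, and $U_\mu$ need not be convex.

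\begin{lemma}\label{lem:lsi}
For $J\ge J_0$, every $\mu$ and every probability measure $Q$,
\[
\lambda_2\KL(Q,\Pi_\mu)\le C\,I_\mu(Q)+C\,\mathbf 1\{\|\mu\|^2>a_3\}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_0\propto e^{-V/\lambda_2}$. By \eqref{eq:basic} and the Bakry--\'Emery inequality for $V$,
\begin{equation}\label{eq:crude}
\lambda_2\KL(Q,\Pi_\mu)\le\lambda_2\KL(Q,\Pi_0)+\lambda_1\le C\big(I_\mu(Q)+1\big).
\end{equation}
This settles the case $\|\mu\|^2>a_3$. From now on, let $\|\mu\|^2\le a_3$.

\textbf{Step 1: Crowded measures.} Suppose $Q$ is concentrated on $\{m_\mu\ge a_3\}$. Then $a_3\le\langle\mu,Q\rangle\le\sqrt{a_3}\,\|Q\|$, so $\|Q\|^2\ge a_3$. Consequently
\[
\int\Phi_\mu\,d(Q\otimes Q)=\|Q\|^2-a_0\ge3\gamma .
\]
For large $J$, Lemma \ref{lem:pair} gives $I_\mu(Q)\ge c$. Then \eqref{eq:crude} gives $\lambda_2\KL(Q,\Pi_\mu)\le CI_\mu(Q)$.

\textbf{Step 2: Uncrowded measures.} Suppose $Q$ is concentrated on $A=\{m_\mu\le a_4\}$. Define
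\[
\widetilde U(y)=\sup_{x\in A}\Big\{U_\mu(x)+\nabla U_\mu(x)\cdot(y-x)+\frac\gamma2|y-x|^2\Big\}.
\]
This function is $\gamma$-strongly convex. Since $\alpha-a_4=\gamma$, inequality \eqref{eq:tangent} shows that $\widetilde U\le U_\mu$ everywhere. At each point of $A$, $\widetilde U$ lies between $U_\mu$ and a paraboloid tangent to $U_\mu$, so it has the same value and gradient as $U_\mu$ there. The measure $\widetilde\Pi\propto e^{-\widetilde U/\lambda_2}$ has the larger normalising constant, so its density on $A$ is at most that of $\Pi_\mu$. By Bakry--\'Emery,
\[
\lambda_2\KL(Q,\Pi_\mu)\le\lambda_2\KL(Q,\widetilde\Pi)\le I_\mu(Q)/(2\gamma).
\]

\textbf{Step 3: Gluing.} Let $Q=f^2\Pi_\mu$ be arbitrary. Put $\omega_1=\sin(\frac\pi2\chi_3(m_\mu))$ and $\omega_2=\cos(\frac\pi2\chi_3(m_\mu))$. Then $Q$ is a mixture of the normalised measures $(\omega_if)^2\Pi_\mu$, to which Steps 1 and 2 apply respectively. As in the IMS localisation formula \citep{simon}, the identity $\omega_1^2+\omega_2^2=1$ implies
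\[
\sum_i|\nabla(\omega_if)|^2=|\nabla f|^2+f^2\sum_i|\nabla\omega_i|^2\le|\nabla f|^2+Cf^2 .
\]
Convexity of $\KL$ gives $\lambda_2\KL(Q,\Pi_\mu)\le C\lambda_2^2\int(|\nabla f|^2+f^2)\,d\Pi_\mu$. By homogeneity, and after replacing $f$ by $|f|$, every $f\in H^1(\Pi_\mu)$ satisfies
\begin{equation}\label{eq:defect}
\Ent(f^2)\le C_1\lambda_2\int|\nabla f|^2\,d\Pi_\mu+C_1\lambda_2\int f^2\,d\Pi_\mu ,
\end{equation}
where $C_1$ does not depend on $J$.

\textbf{Step 4: Removing the last term.} Since $\lambda_2=\tau/J$, we may assume $C_1\lambda_2\le\frac12\log2$. If $\Pi_\mu(f\ne0)\le\frac12$, Jensen's inequality gives $\Ent(f^2)\ge\log2\int f^2d\Pi_\mu$. For such $f$, \eqref{eq:defect} yields $\int f^2d\Pi_\mu\le C\lambda_2\int|\nabla f|^2d\Pi_\mu$. For general $f$, apply this to the positive and negative parts of $f$ minus its median to get
\[
\Var(f)\le C\lambda_2\int|\nabla f|^2\,d\Pi_\mu.
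\]
Rothaus' inequality and \eqref{eq:defect} for the centred function now give $\Ent(f^2)\le C\lambda_2\int|\nabla f|^2d\Pi_\mu$. Multiplying by $\lambda_2$ proves the claim.
\end{proof}

\section{Non-asymptotic analysis of deep repulsive Langevin ensembles}\label{ap:conv}

The iteration \eqref{eq:drle} is the unadjusted Langevin algorithm on $(\R^J)^N$, at temperature $\lambda_2$, for the potential
\[
H(x_1,\dots,x_N)=\sum_iV(x_i)+\frac{\lambda_1}{2N}\sum_{i,j}\kappa(x_i,x_j).
\]
The Hessian of $H$ has operator norm at most $C$, uniformly in $N$ and $J$. Let $X=(X_1,\dots,X_N)$ have an exchangeable density $\nu$ with finite second moment and finite entropy. Write $\mu_X=\frac1N\sum_i\delta_{X_i}$, and define
\[
\cF(\nu)=\frac1N\Big(\E H(X)+\lambda_2\int\nu\log\nu\Big)-L(Q^*),\qquad
\cI(\nu)=\frac1N\,\E|\nabla H(X)+\lambda_2\nabla\log\nu(X)|^2 .
\]
We first control the indicator in Lemma \ref{lem:lsi}.

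\begin{lemma}\label{lem:crowd}
For $J\ge J_0$, we have $\mathbb P(\|\mu_X\|^2>a_3)\le C(\cI(\nu)+1/N)$.
\end{lemma}

\begin{proof}
Let $\mu$ be any probability measure with $\|\mu\|^2>a_2$, and put $z=\int\chi_0(m_\mu)\,d\mu$. Since $\int m_\mu\,d\mu>a_1+\gamma$ and $m_\mu\le C$, we have $z\ge\mu(m_\mu\ge a_1)\ge c$. Let $\tilde\mu=\chi_0(m_\mu)\mu/z$. As $\chi_0$ is nondecreasing, $m_\mu$ and $\chi_0(m_\mu)$ have nonnegative covariance under $\mu$, so $\langle\mu,\tilde\mu\rangle\ge\|\mu\|^2$. The Cauchy--Schwarz inequality then gives $\|\tilde\mu\|\ge\|\mu\|$. Hence
\begin{equation}\label{eq:det}
\iint\Phi_\mu\,d\mu\,d\mu=z^2\big(\|\tilde\mu\|^2-a_0\big)\ge c .
\end{equation}

Now let $\mu'=\frac1N\sum_{j\ge3}\delta_{X_j}$, $\omega=\chi_2(\|\mu_X\|^2)$ and $\omega'=\chi_2(\|\mu'\|^2)$. Replacing $\mu_X$ by $\mu'$ changes each of $\omega$, $\Phi_{\mu_X}$ and $\nabla U_{\mu_X}$ by at most $C/N$, uniformly. For $\mu=\mu_X$, the diagonal contributes $O(1/N)$ to the integral in \eqref{eq:det}. By \eqref{eq:det} and exchangeability,
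\[
c\,\E\omega'\le\E\Big[\omega\iint\Phi_{\mu_X}\,d\mu_X\,d\mu_X\Big]+\frac CN\le\E\big[\omega'\,\Phi_{\mu'}(X_1,X_2)\big]+\frac CN .
\]
Let $\Gamma$ be the conditional law of $(X_1,X_2)$ given $X_3,\dots,X_N$. Its logarithmic gradient consists of the first two blocks of $\nabla\log\nu$, and $\nabla_iH(X)=\nabla U_{\mu_X}(X_i)$. Therefore $\E I_{\mu'}(\Gamma)\le4\cI(\nu)+C/N^2$. Both $\mu'$ and $\omega'$ are fixed by the conditioning, so we can apply Lemma \ref{lem:pair} conditionally. Using Cauchy--Schwarz and $\omega'^2\le\omega'$, we get
\[
c\,\E\omega'\le C\sqrt{\E\omega'\,\big(\cI(\nu)+1/N\big)}+\frac CJ\,\E\omega'+\frac CN .
\]
For large $J$, the middle term can be absorbed on the left. Young's inequality then gives $\E\omega'\le C(\cI(\nu)+1/N)$. Finally, $\mathbf 1\{\|\mu_X\|^2>a_3\}\le\omega\le\omega'+C/N$.
\end{proof}

The conditioning argument in the next proof follows \citet{crw} and \citet{nitanda}. Lemmas \ref{lem:lsi} and \ref{lem:crowd} take the place of their uniform log-Sobolev assumption.

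\begin{lemma}\label{lem:pl}
For all $J\ge1$ and $N\ge2$, we have $\cG(\operatorname{Law}X_1)\le\cF(\nu)\le C(\cI(\nu)+1/N)$.
\end{lemma}

\begin{proof}
We have $H(X)/N=\int V\,d\mu_X+\frac{\lambda_1}{2}\kappa(\mu_X,\mu_X)$, which is convex in $\mu_X$. The first inequality follows from Jensen's inequality and the subadditivity of entropy.

For the second, let $\mu^-=\frac1N\sum_{j\ge2}\delta_{X_j}$, and let $Q$ be the conditional law of $X_1$ given the other particles. By the chain rule, and because conditioning reduces entropy, $\frac1N\int\nu\log\nu\le\E\int q\log q$. Subtracting the nonnegative quantity $\lambda_2\KL(Q^*,\Pi_{\mu^-})$ shows that
\[
\lambda_2\KL(Q,\Pi_{\mu^-})\ge\int U_{\mu^-}\,d(Q-Q^*)+\lambda_2\int q\log q-\lambda_2\int q^*\log q^* .
\]
Exchangeability and $\kappa(x,x)=1$ give
\[
\E\int U_{\mu^-}\,dQ=\E V(X_1)+\lambda_1\E\kappa(\mu_X,\mu_X)-\frac{\lambda_1}{N}.
\]
Since $\kappa$ is nonnegative and positive semidefinite,
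\[
\int U_{\mu^-}\,dQ^*\le\int V\,dQ^*+\frac{\lambda_1}{2}\big(\kappa(\mu_X,\mu_X)+\kappa(Q^*,Q^*)\big).
\]
Combining these facts yields, for every value of $\rho$,
\begin{equation}\label{eq:sandwich}
\cF(\nu)\le\lambda_2\,\E\KL(Q,\Pi_{\mu^-})+\frac{\lambda_1}{N}.
\end{equation}
Because $\nabla_1\kappa(x,x)=0$, we have $\E I_{\mu^-}(Q)=\cI(\nu)$. Because $\psi\ge0$, we have $\|\mu^-\|\le\|\mu_X\|$. For $J\ge J_0$, apply Lemmas \ref{lem:lsi} and \ref{lem:crowd} to \eqref{eq:sandwich}. For $J<J_0$, apply \eqref{eq:hs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $L(Q_0)<\infty$. We use the interpolation method of \citet{vw}, in the form of \citet{bala}. For $t\in[k\eta,(k+1)\eta]$, let
\[
X(t)=X(k\eta)-(t-k\eta)\nabla H(X(k\eta))+\sqrt{2\lambda_2}\,(B_t-B_{k\eta}),\qquad X(0)\sim Q_0^{\otimes N}.
\]
The law $\nu_t$ of $X(t)$ is exchangeable, and at the grid points it is the law of \eqref{eq:drle}. Put $v_t=\nabla H+\lambda_2\nabla\log\nu_t$ and $e_t=\frac1N\E|X(t)-X(k\eta)|^2$. Between grid points, the identity in the proof of Lemma 3 of \citet{vw} reads
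\[
\frac{d}{dt}\cF(\nu_t)=-\cI(\nu_t)+\frac1N\E\big[\big(\nabla H(X(t))-\nabla H(X(k\eta))\big)\cdot v_t(X(t))\big].
\]
The right side is at most $-\frac12\cI(\nu_t)+Ce_t$.

To bound $e_t$, expand the square in $\cI$ and integrate the cross term by parts. This gives
\[
\frac1N\E|\nabla H(X(t))|^2\le\cI(\nu_t)+\frac{2\lambda_2}{N}\E\Delta H(X(t))\le\cI(\nu_t)+C .
\]
Since $\nabla H$ is Lipschitz,
\[
e_t\le\frac{\eta^2}{N}\E|\nabla H(X(k\eta))|^2+2\tau\eta\le2\eta^2\big(\cI(\nu_t)+C\big)+C\eta^2e_t+2\tau\eta .
\]
For $\eta\le c$, this gives $e_t\le C(\eta^2\cI(\nu_t)+\eta)$. After decreasing $c$ if necessary, Lemma \ref{lem:pl} yields
\[
\frac d{dt}\cF(\nu_t)\le-\frac14\cI(\nu_t)+C\eta\le-c\,\cF(\nu_t)+C\Big(\eta+\frac1N\Big).
\]
Also $\cF(\nu_0)\le\cG(Q_0)+\lambda_1/(2N)$. Gr\"onwall's inequality and the first inequality of Lemma \ref{lem:pl} prove the error bound.

For the Gaussian initialisation, use $\frac\alpha2|x|^2\le V(x)\le\frac\Lambda2|x|^2$ and $0\le\kappa\le1$. These give $L(Q_0)\le\frac{\lambda_1}2-\frac\tau2\log\frac{2\pi\lambda_2}{\Lambda}$ and $L(Q^*)\ge-\frac\tau2\log\frac{2\pi\lambda_2}{\alpha}$.
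\end{proof}

\section{Query complexity and the Polyak--\L ojasiewicz constant}\label{ap:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\rho<1$, the claim follows from Theorem \ref{thm:upper}. For $\rho=1$, choose $\lambda_1'\in(0,\lambda_1)$ with $\lambda_1-\lambda_1'\le\varepsilon$, and keep $V$ unchanged. The new objective $L'$ has effective repulsion below one, and $0\le L-L'\le\varepsilon/2$. It therefore suffices to run DRLE on $L'$ to accuracy $\varepsilon/2$.

For $\rho>1$, the lower bound is Theorem \ref{thm:lower}(a). For the matching upper bound, let $X\sim Q^*$. Integration by parts against the field $|x|^2x$ gives
\[
\E\big[|X|^2\,X\cdot\nabla U_{Q^*}(X)\big]=\lambda_2(J+2)\,\E|X|^2\le3\tau\,\E|X|^2 .
\]
By \eqref{eq:basic}, $x\cdot\nabla U_{Q^*}(x)\ge\alpha|x|^2-C|x|$. Hence $\E|X|^4\le C$, uniformly over $\cV_J$.

Now query a $\delta$-net of the ball of radius $R$, using at most $(1+2R/\delta)^J$ points. Choose any $\widetilde V\in\cV_J$ that is consistent with the answers, and output a sample from its minimiser $\widetilde Q$. We have $|V-\widetilde V|\le\Lambda\delta^2/2$ on the ball and $|V-\widetilde V|\le\Lambda|x|^2/2$ everywhere. The optimality of $\widetilde Q$ for $\widetilde V$ gives
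\[
\cG(\widetilde Q)\le\int(V-\widetilde V)\,d(\widetilde Q-Q^*)\le\Lambda\delta^2+C/R^2 .
\]
This is at most $\varepsilon$ for suitable $\delta$ and $R$ that do not depend on $J$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pl}]
Since $\nabla_1\kappa$ is bounded, $\cI(Q^{\otimes N})\le2I_Q(Q)+C/N$. For $\rho<1$, apply Lemma \ref{lem:pl} to $Q^{\otimes N}$ and let $N\to\infty$. For any $\rho$, the same limit in \eqref{eq:sandwich}, combined with \eqref{eq:hs}, gives $\mathrm{PL}_J\ge\alpha e^{-\lambda_1J/\tau}$.

For $\rho>1$, take $V=V_u$ and $Q=Q^\circ$ from Appendix \ref{ap:lower}. The Wasserstein gradient of $L_u$ at $Q^\circ$ is $-\nabla W_u$. By rotation invariance and \eqref{eq:cap}, its squared norm is at most $CQ^\circ(A_u)\le Cp_J$. On the other hand, \eqref{eq:split} gives $\cG_u(Q^\circ)\ge2c_0-\overline Wp_J$. Hence $\mathrm{PL}_J\le e^{-cJ}$ for large $J$.
\end{proof}

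\end{document}
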